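# A Capped Mixed Integer Value Function With N Convex Pieces Is Encoded by a Single Branch-and-Bound Tree of Size Quasi-Polynomial in N

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassanzadeh and Ralphs proposed solving all second-stage problems of a two-stage stochastic mixed integer linear optimization problem within one branch-and-bound tree. They showed, under a finiteness assumption, that one tree can encode the whole value function. We determine how large such a tree must be, up to a quasi-polynomial.

Consider a rational problem in standard form with nonnegative costs, in which every right-hand side varies. Suppose that its value function has $N$ convex pieces below a given cost cap. Every tree that is exact below the cap has at least $N$ leaves, whatever disjunctions and linear cuts it uses. We prove that there is always an exact tree with $2^{(\log N)^{O(1)}}$ leaves that uses no cuts and branches only on sums of integer variables. The bound is independent of the number of constraints, the number of variables and the size of the coefficients. With these disjunctions, $2^{\Omega(\log^2N)}$ leaves can be necessary, and with branching on single variables, exponentially many. The upper bound is an existence theorem, and its exponent is large.

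## 1 Introduction

We study the second-stage value function

$$\phi(\beta)=\min\{q^\top y \mid Wy=\beta,\ y\in\mathbb Z_+^{r}\times\mathbb R_+^{n_2-r}\},\qquad \beta\in\mathbb R^{m_2},$$

of the two-stage problem $\min_{x\in\mathcal P_1} c^\top x+\sum_\omega p_\omega\phi(h_\omega-T_\omega x)$. Hassanzadeh and Ralphs (2014a) describe $\phi$ in two ways. One is a list of translates of the value function of the continuous restriction. The other is a single branch-and-bound tree, whose leaf relaxations give a lower bound on $\phi$ that is eventually exact.

The list only states what $\phi$ is. The tree must also prove it, by ruling out every dominated integer solution with linear programming bounds. We ask how much larger the tree has to be.

Let $a_j=(W_j,q_j)$, and let $a(y)=\sum_{j\le r}y_ja_j$ for $y\in\mathbb R_+^r$. Let $K$ be the cone generated by $(0,1)$ and the columns $a_j$ with $j>r$. We make three assumptions.

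**A1** The data are rational and the linear relaxation is dual feasible. Hence $\operatorname{epi}\phi=\bigcup_{y\in\mathbb Z_+^r}(a(y)+K)$.

**A2** We are given a *window* $\mathcal R=\{x\in\mathbb R^{m_2+1}\mid \pi_k(x)<U_k,\ k=1,\dots,k_0\}$ with $k_0\ge1$. Each $U_k$ is positive, and each linear form $\pi_k$ is nonnegative on $(0,1)$ and on every column $a_j$.

**A3** Finitely many translates $a(p)+K$ with $p\in\mathbb Z_+^r$ cover $\operatorname{epi}\phi\cap\mathcal R$. We write $N$ for the least number needed and $S$ for a corresponding set of vectors $p$.

If $q\ge0$, a cap on the cost is a window with $k_0=1$. If $W\ge0$, upper limits on $\beta$ form a window. Assumption A3 holds, for example, under a cost cap when the integer variables have positive costs.

For a set $H$ of indices, write $y(H)=\sum_{j\in H}y_j$. A *cardinality tree* has root $\mathbb R_+^r$ and splits each internal node by a disjunction

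$$y(H)\le k\quad\vee\quad y(H)\ge k+1,\qquad k\in\mathbb Z.$$

Its nodes are sets of real vectors. If its leaves are $Y_t$, then the minimum of the leaf relaxations is a function $\underline\phi\le\phi$ with epigraph $\bigcup_t(a(Y_t)+K)$. The tree is *exact* if the epigraphs of $\underline\phi$ and $\phi$ agree within $\mathcal R$. For a cost cap $U$, this says that $\min(\underline\phi,U)=\min(\phi,U)$.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold under A1–A3.*

*(a) The set $\operatorname{epi}\phi\cap\mathcal R$ is not a union of fewer than $N$ convex sets. In particular, every exact tree with convex leaf relaxations has at least $N$ leaves.*

*(b) There is an exact cardinality tree with at most $2^{c(\log_2(N+k_0))^c}$ leaves.*

*(c) For every $r\ge2$, there is an instance with $k_0=1$ and $N=r^3+1$ in which every exact cardinality tree has at least $(r+1)^{\log_2r}$ leaves. In the same instance, every exact tree that branches on single variables has at least $(r+1)^r$ leaves.*

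Part (b) is the main result. Suppose that the window contains $(\beta,\phi(\beta))$ for every right-hand side arising in a two-stage problem. Then the Benders master problem built from this one tree is exact, for any number of scenarios.

The theorem also addresses the last question of Hassanzadeh and Ralphs (2014a), which asks how much cut generation could help when some enumeration seems unavoidable. By (a), cuts that are linear in the variables and in $\beta$ cannot bring the number of leaves below $N$. By (b), branching alone comes within a quasi-polynomial of that limit.

It matters that $N$ counts pieces as all rows vary. Upper bounds on integer variables must be written as rows, and they then vary too. No bound like (b) holds for the number of pieces along a slice, since one fixed right-hand side can already require an exponential tree (Dadush and Tiwari, 2020).

Section 2 reviews related work. Section 3 proves (a) and (c) and reduces (b) to a statement about unions of orthants. Section 4 develops the local structure of such unions. Section 5 constructs the tree, and Section 6 proves that it is exact. Section 7 concludes.

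## 2 Related Work

Dual functions from branch-and-bound trees go back to Wolsey (1981) and Schrage and Wolsey (1985). Deza et al. (2026) extend them to perturbations of all the data. Minimal discrete descriptions of value functions are studied by Trapp et al. (2013), Hassanzadeh and Ralphs (2014b) and Fallah et al. (2024). The closest result to ours is Theorem 3 of Hassanzadeh and Ralphs (2014a). It gives an exact tree when the integer restriction is feasible for finitely many right-hand sides, but it gives no bound on the size. We know of no earlier bound on the size of such a tree in terms of $N$ alone.

Most work on tree size concerns one instance. Jeroslow (1974) gave an exponential lower bound for branching on variables, and Example 1 below is in the same spirit. Dadush and Tiwari (2020) and Dey et al. (2023) gave exponential lower bounds for general disjunctions. Basu et al. (2022) compare branching with cutting. Theorem 1(a) is a convexity argument of the kind used by Lubin et al. (2022).

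Two known quasi-polynomial bounds are related. Beame et al. (2018) refute parity systems by recursively branching on partial sums. Ehrenfeucht and Haussler (1989) build a decision tree from small descriptions of a Boolean function and of its complement. We are given only one side, the $N$ pieces, and they lie in a space of arbitrary dimension. Our tree never tests membership in a piece. It imposes enough conditions for every fractional point in a leaf to be rounded.

Several of our tools are borrowed. Lemma 1 uses multiplicative weights (Arora et al., 2012). Lemma 2(a) is the standard argument for extracting a spread family (Göös et al., 2016; Alweiss et al., 2021). Lemma 4 uses an $\varepsilon$-net argument (Haussler and Welzl, 1987) and a pigeonhole argument on subset sums, as in Eisenbrand and Shmonin (2006). The reuse of one sample in Section 6 was suggested by the recycling of random bits in Nisan (1992).

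## 3 Orthant Reformulation

We begin with the two lower bounds.

**Proof of Theorem 1(a).** By the minimality of $S$, each $a(p)$ with $p\in S$ lies in $\mathcal R$ and in no other translate indexed by $S$. Suppose that a convex subset of $\operatorname{epi}\phi\cap\mathcal R$ contains $a(p)$ and $a(p')$, where $p\ne p'$. The translates are closed, so points of the segment between them that are near $a(p)$ can lie only in $a(p)+K$. Then $a(p')-a(p)\in K$, a contradiction. ∎

*Example 1.* Let

$$\phi(\beta)=\min\Big\{\sum_{j=1}^r jy_j\ \Big|\ \sum_{j=1}^r jy_j-s=\beta,\ y\in\mathbb Z_+^r,\ s\ge0\Big\}=\max(0,\lceil\beta\rceil).$$

With the cost cap $r^3+1$, we have $N=r^3+1$. ∎

**Proof of Theorem 1(c).** Take an exact tree for Example 1 and a leaf $Y$ containing a point of the grid $\{0,\dots,r\}^r$. This point has cost below the cap. Exactness forces $\sum_j jy_j$ to be an integer at every point of $Y$ below the cap. This sum is therefore constant on the affine hull of $Y$.

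That hull is defined by some number $D$ of independent equations with $0/1$ coefficients. Their span contains $(1,\dots,r)$, so their $r$ columns are distinct and $D\ge\log_2r$. If the tree branches on single variables, then $D=r$. In either case $Y$ contains at most $(r+1)^{r-D}$ grid points, and the leaves cover the grid. ∎

An *orthant* is a set $\{x\in\mathbb R^F\mid x\ge p\}$ with *apex* $p\in(\mathbb R\cup\{-\infty\})^F$. The upper bound follows from the next theorem, in which $F$ is arbitrary.

**Theorem 2.** *Let $V\ge2$, and let $M\subseteq\mathbb R^F$ be a union of at most $V$ orthants. Suppose that $M$ is closed under addition and contains $0,g_1,\dots,g_n$, where $n\le V$. There is a cardinality tree on $\mathbb R_+^n$ with at most $2^{c(\log_2V)^c}$ leaves, for an absolute constant $c$, such that*

$$g(y):=\sum_b y_bg_b\in M$$

*for every real $y$ that lies in a leaf and satisfies $\sum_by_b\le V$.*

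**Proof of Theorem 1(b).** Write $K=\{x\mid\Gamma x\ge0\}$, taking $\pi_1,\dots,\pi_{k_0}$ as the first rows of $\Gamma$. Let $M$ be the union of the orthants

$$\{x\ge\Gamma a(p)\}\quad(p\in S),\qquad \{x\mid x_1,\dots,x_{k_0}\ge0,\ x_k\ge U_k\}\quad(k\le k_0).$$

Then $\Gamma a(y)\in M$ for every integer $y\ge0$, and it follows that $M$ is closed under addition. If $y$ is real and $\Gamma a(y)\in M$, then $(a(y)+K)\cap\mathcal R\subseteq\operatorname{epi}\phi$. It therefore suffices to ensure that $\Gamma a(y)\in M$ whenever $y$ lies in a leaf and $a(y)\in\mathcal R$.

Assign each integer column $j$ either to a set $H^k$ with $\pi_k(a_j)\ge U_k$, or to a set $H_p$ with $p\in S$ and $a_j\in a(p)+K$. Branch successively on $y(H^k)\ge1$. These children miss the window and become leaves. In the remaining node put $\bar y_p=y(H_p)$ and $S'=\{p\in S\mid a(p)\notin K\}$. Then

$$\Gamma a(y)\ge\sum_{p\in S'}\bar y_p\,\Gamma a(p).$$

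We claim that $a(y)\in\mathcal R$ implies $\bar y_p<N$ for $p\in S'$. Let $k=\lfloor\bar y_p\rfloor$, so that $ka(p)\in\mathcal R$. Choose $p_0,\dots,p_k\in S$ successively with

$$0\in a(p_0)+K,\qquad a(p_i)+a(p)\in a(p_{i+1})+K.$$

This is possible because $i\,a(p)\in a(p_i)+K$, which keeps the points to be covered inside $\mathcal R$. Some row of $\Gamma$ is negative on $a(p)$, and that row strictly decreases along $a(p_0),\dots,a(p_k)$. Hence $k+1\le N$, as claimed.

Apply Theorem 2 to the variables $\bar y_p$, $p\in S'$, with $g_p=\Gamma a(p)$ and $V=(N+k_0)^2$. Cardinality disjunctions in $\bar y$ are cardinality disjunctions in $y$. ∎

## 4 Local Structure of a Union of Orthants

The rest of the paper proves Theorem 2. Put $\ell=\lceil\log_2V\rceil$. By enlarging $V$, we may assume that $\ell$ exceeds any fixed constant. All implied constants are absolute, and *quasi-polynomial* means at most $2^{\ell^{O(1)}}$.

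We call the indices $b\in[n]$ *items* and the coordinates $j\in[F]$ *rows*. A sequence of items is identified with its vector of counts, and functions on items are extended linearly. We write $y|_H$ for the vector that agrees with $y$ on $H$ and vanishes elsewhere.

The set $M$ is closed upward and has two further properties.

**(M1)** If $p$ is an apex and $x\in M$, then some apex $p'$ satisfies $p'\le p+x$.

To see this, add $x$ to a sequence of points of the orthant that tends to $p$. One orthant contains infinitely many of the sums.

**(M2)** If $x$ is a random point of $M$ and $\Pr[x_j>v_j]<1/V$ for every row $j$, then $v\in M$.

Indeed, some orthant has probability at least $1/V$, and its apex is at most $v$ in each row.

For each sequence $u$ of length at most $V$, choose an orthant containing $g(u)$, depending only on the counts. The *label* $p(u)$ is its apex, with entries $-\infty$ replaced by one sufficiently negative number. There are at most $V$ labels, they lie in $M$, and the *slack* $\sigma(u)=g(u)-p(u)$ is nonnegative.

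### 4.1 Sampling by branching

A *test* of arity $R$ on a set $E$ is a function $E^R\to[0,1]$. A distribution $\mu$ *matches* $\nu$ within $\varepsilon$ on a family of tests if, for each test, its means under $\mu^R$ and $\nu^R$ differ by at most $\varepsilon$. Events are regarded as tests.

**Lemma 1.** *Let $R,C,1/\varepsilon\in[1,\ell^{O(1)}]$. Let $E$ be a set of items and $u^0$ an integer vector. Suppose that, throughout a node, $z=(y-u^0)|_E$ is nonnegative and has a fixed sum $t\ge8RC^2/\varepsilon$. For each positive distribution $\nu$ on $E$, let there be given quasi-polynomially many tests of arity at most $R$, and a set $\mathcal G(\nu)\subseteq E^C$ of $\nu^C$-measure at least $3/4$.*

*Then the node has a subtree of quasi-polynomial size in which each nonempty leaf carries a distribution $\nu$ and a sequence $T\in\mathcal G(\nu)$. Throughout that leaf, $z\ge T$, and $z/t$ matches $\nu$ within $\varepsilon$ on the tests given for $\nu$.*

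**Proof.** Put $\varepsilon_0=\varepsilon/(8RC)$ and start with $\nu$ uniform. We proceed in rounds. Call $H\subseteq E$ *heavy* if $z(H)/t>\nu(H)+\varepsilon_0$ throughout the current node. When a heavy set is found, multiply $\nu$ by $e^{\varepsilon_0}$ on $H$, normalize, and start a new round.

By Hoeffding's lemma, each update lowers the relative entropy of $z/t$ with respect to $\nu$ by at least $\varepsilon_0^2/2$, for every $y$ in the node. This entropy starts at no more than $\ln n$. After more than $2\ln n/\varepsilon_0^2$ updates, the node is empty.

In a round, first list the level sets of all functions obtained by fixing all but one argument of a test, together with their complements. For each listed $H$ in turn, branch on whether $z(H)\le\lfloor t(\nu(H)+\varepsilon_0)\rfloor$. If no set is heavy, changing one argument at a time shows that $z/t$ matches $\nu$ within $R\varepsilon_0\le\varepsilon$.

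Next build $T$ one entry at a time. For a prefix $u$, let $f(u)$ be the probability that a $\nu$-random completion lies outside $\mathcal G(\nu)$. By Markov's inequality, the set

$$H=\{b\mid f(u,b)\le(1+1/C)f(u)\}$$

has $\nu(H)\ge1/(C+1)$. For each $b\in H$ in turn, branch on whether $z_b\ge u_b+1$, and append the first $b$ that succeeds. If none succeeds, then $z(H)\le C\le\varepsilon_0t$, so $E\setminus H$ is heavy. If $C$ entries are found, then $f(T)\le e/4<1$, so $T\in\mathcal G(\nu)$.

Each round has quasi-polynomially many outcomes, and there are $\ell^{O(1)}$ rounds. ∎

### 4.2 Two probabilistic lemmas

Let $\nu$ be a positive distribution on a finite set $\Omega$. For a set $\mathcal B\subseteq\Omega^C$, a *random member* is drawn from $\nu^C$ conditioned on $\mathcal B$. We call a nonempty $\mathcal B$ *$\gamma$-spread with kernel $I\subseteq[C]$* if two conditions hold. Its members agree on $I$, and a random member extends any assignment $\rho$ to positions outside $I$ with probability at most $(1+\gamma)^{|\rho|}\nu(\rho)$.

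**Lemma 2.** *Let $0<\gamma\le1$.*

*(a) Every subset of $\Omega^C$ is a disjoint union of $\gamma$-spread parts with kernels of size less than $d$, and a leftover of measure at most $(1+\gamma)^{-d}$.*

*(b) Suppose that a random member of $\mathcal B$ extends each partial assignment $\rho$ with probability at most $\beta(1+\gamma)^{|\rho|}\nu(\rho)$. Draw $m$ independent samples from $\nu$ for each position. Let $Z$ be the number of ways to choose one sample per position and obtain a member of $\mathcal B$, divided by its expectation. Then $\mathbb EZ^2\le\beta(1+\gamma/m)^C$.*

*(c) Let $\gamma\le1/100$ and $m=\lceil C/\gamma^2\rceil$. For each $\gamma$-spread $\mathcal B$, there are at most $C|\Omega|+1$ tests of arity at most $Cm$ with the following property. If $\mu$ matches $\nu$ on them within $\gamma/m$, then some distribution on $\mathcal B$ has all marginals outside the kernel at most $(1+8\gamma)\mu$.*

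**Proof.** (a) Given a set $\mathcal E$ of measure greater than $(1+\gamma)^{-d}$, choose a partial assignment $\rho$ maximizing $(1+\gamma)^{-|\rho|}\Pr[\mathcal E\mid\rho]$. Then $|\rho|<d$. By maximality, the members extending $\rho$ form a spread set. Remove them and repeat.

(b) Two random choices of samples coincide on a set $J$ that contains each position independently with probability $1/m$. Summing over assignments $\rho$ to $J$ gives

$$\mathbb EZ^2=\mathbb E_J\sum_\rho\frac{\Pr[\rho\mid\mathcal B]^2}{\nu(\rho)}\le\beta\,\mathbb E_J(1+\gamma)^{|J|}=\beta(1+\gamma/m)^C.$$

(c) Ignore the kernel positions and draw samples as in (b). If $Z\ge1-\gamma$, output a uniformly random choice of samples that lies in $\mathcal B$. Under $\nu$ we have $\operatorname{Var}Z\le2\gamma^3$, so there is an output with probability at least $1-2\gamma$. If a specified sample for position $k$ is set to $a$, it is used with probability at most

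$$\frac{\Pr[\mathcal B\mid u_k=a]}{(1-\gamma)m\Pr[\mathcal B]}\le\frac{1+\gamma}{(1-\gamma)m}.$$

These probabilities are means of tests. Run the same procedure on samples from $\mu$, and condition on an output. Position $k$ then equals $a$ with probability at most

$$\mu(a)\,\frac{(1+\gamma)/(1-\gamma)+\gamma}{1-3\gamma}\le(1+8\gamma)\mu(a).\qquad∎$$

Now suppose that the multisets of $s$ items are colored. A sequence $v$ of length $10s-1$ *explains* an item $b$ if, for some subsequence $v'$ of length $s-1$, the multiset $(b,v')$ has the color of the first $s$ entries of $v$.

**Lemma 3.** *Suppose that there are at most $0.9^{-s}/72$ colors. For any distribution $\nu$, the items that a $\nu$-random $v$ explains with probability at least $1/2$ have $\nu$-measure at least $3/4$.*

**Proof.** Draw $v$ and $b$ from $\nu$, and condition on the $10s$ entries without their order. The first $s$ entries of $v$ form a random $s$-subset, and $b$ is a random entry outside it.

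A color whose $s$-subsets cover at most $9s$ entries occurs with probability at most $0.9^s$. For any other color, $b$ is uncovered with probability at most $1/9$. Thus $b$ is unexplained with probability at most $1/72+1/9=1/8$. Apply Markov's inequality. ∎

### 4.3 One layer

The next lemma writes the vectors $g_b$, on a constant fraction of the items, as a lattice part of low dimension plus a nonnegative residual. Merging an item with a random sample recovers a noticeable fraction of its residual.

**Lemma 4.** *There is an integer $P$, with $\ell^2\le P\le\ell^{O(1)}$, such that the following data can be attached to every positive distribution $\nu$ on a set $E$ of items:*

- *sets $X\subseteq A\subseteq E$ with $|X|\le P$, and a vector $\lambda\in\mathbb Z^P$;*
- *vectors $\Lambda_b\in\{0,\pm1\}^P$ and $\alpha_b\in\{0,\pm1\}^X$ for $b\in A$, with $\Lambda_b=\sum_{x\in X}\alpha_{bx}\Lambda_x$;*
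- *a map $\operatorname{red}:A\times E^P\to M$ with $\operatorname{red}(b,u)\le g_b+g(u)$;*
- *quasi-polynomially many tests of arity at most $P$.*

*Every distribution $\mu$ on $E$ that matches $\nu$ within $1/P$ on these tests has the following properties, where $u$ is drawn from $\mu^P$.*

*(a) $\mu(A)\ge1/10$.*

*(b) Each of the vectors $\lambda$ and $\lambda-\Lambda_x$, $x\in X$, is, with probability at least $1/P$, the $\Lambda$-sum of a subsequence of $u$ with entries in $A$.*

*(c) There is a matrix $B$, depending on $\mu$, such that $\kappa_b=g_b-B\Lambda_b\ge0$ for $b\in A$. Moreover, for every $b\in A$ and every row $j$, with probability at least $1/P$,*

$$\operatorname{red}_j(b,u)\le g_{bj}+g_j(u)-\kappa_{bj}/P.\tag{4.1}$$

We call the vectors in (b) *exchange vectors*, and we say that $u$ *supplies* one if it has such a subsequence.

**Proof.** Put

$$D_0=100\ell^2,\quad D=D_0^5+1,\quad s=D^2,\quad\delta=\frac1{10^4s},\quad P=s^3.$$

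Every event whose probability we transfer between $\nu$ and $\mu$ is included among the tests. None of these events depends on $\mu$ or on a row.

*Step 1: coordinates.* Color the multisets of size $10\ell$ by their labels. Lemma 3 gives a set $A_1$ with $\nu(A_1)\ge3/4$.

A *context* is a sequence $c\in E^{D_0}$, in which we mark $\ell$ disjoint segments of length $100\ell-1$. If one of them explains $b\in A_1$, fix subsequences $c',c''$ with $p(b,c'')=p(c')$. Let $\Lambda_b^c\in\{0,\pm1\}^{D_0}$ be the difference of their position indicators, and put $\sigma^+=\sigma(b,c'')$ and $\sigma^-=\sigma(c')$. Then

$$g_b-\sum_i\Lambda^c_{bi}g_{c_i}=\sigma^+-\sigma^-.\tag{4.2}$$

In all other cases, set $\Lambda_b^c$ and $\sigma^\pm$ to zero. For random $c$ and $b$, the event that $b\in A_1$ is unexplained has $\nu$-probability at most $2^{-\ell}$. Its $\mu$-probability is therefore at most $\delta$.

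Let $\mathcal W_c$ be the space of functions $b\mapsto\xi^\top\Lambda_b^c$ on $A_1$. For $f\in\mathcal W_c$, $f'\in\mathcal W_{c'}$ and $\theta\ge0$, define

$$\Delta(f,f',\theta)=\{b\in A_1\mid |f_b-f'_b|>\theta\},$$

$$\mathcal C(f,\theta)=\{c'\mid\nu(\Delta(f,f',\theta))\le17\delta\text{ for some }f'\in\mathcal W_{c'}\}.$$

We count these sets using the fact that $h$ linear forms in $k$ variables have $O(h)^k$ sign patterns. For fixed $c$ and $c'$, the set $\Delta$ is determined by the signs of $2n$ forms in $2D_0+1$ variables. So there are quasi-polynomially many sets $\Delta$.

For the sets $\mathcal C$, fix $c$, $c'$ and $H\subseteq A_1$, and let $\xi$ be the coefficient vector of $f$. Consider the pairs $(\xi,\theta)$ for which some $f'\in\mathcal W_{c'}$ is within $\theta$ of $f$ on $H$. They form the projection of a cone with a $\{0,\pm1\}$ constraint matrix. By Farkas' lemma and Cramer's rule, this projection is cut out by inequalities with integer coefficients of absolute value at most $(D_0+1)!$. Thus $\mathcal C(f,\theta)$ depends only on $c$ and on the signs of all such forms at $(\xi,\theta)$. There are at most $n^{D_0}2^{O(D_0^3\log D_0)}$ sets $\mathcal C$.

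By a union bound, some $D_0^4$ contexts meet every set $\mathcal C$ of $\nu^{D_0}$-measure at least $1/2$. Let $\Lambda_b$ consist of their vectors $\Lambda_b^c$ and one coordinate equal to $1$. These are $D$ coordinates, which we pad with zeros to length $P$.

Fix a row $j$. Let $\theta_j$ be the least $\theta\ge0$ for which $\max(\sigma_j^+,\sigma_j^-)>\theta$ has $\mu$-probability at most $\delta$. Let $f^c\in\mathcal W_c$ be row $j$ of the sum in (4.2). Call $c$ *good* if $|g_{bj}-f^c_b|\le\theta_j$ on $A_1$ outside a set of $\mu$-measure at most $8\delta$. By Markov's inequality, the good contexts have $\mu^{D_0}$-measure at least $3/4$.

Fix a good $c_0$. Every good $c$ satisfies $\mu(\Delta(f^{c_0},f^c,2\theta_j))\le16\delta$, and so it lies in $\mathcal C(f^{c_0},2\theta_j)$. This set therefore has $\nu^{D_0}$-measure at least $1/2$ and contains a chosen context. We obtain a linear function of $\Lambda_b$ that is within $2\theta_j$ of $f^{c_0}$ outside a set of $\mu$-measure at most $18\delta$.

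Doing this for every row gives a matrix $B^0$ such that $\rho_b=g_b-B^0\Lambda_b$ satisfies

$$\mu\{b\in A_1\mid|\rho_{bj}|>3\theta_j\}\le26\delta\quad\text{for all }j.\tag{4.3}$$

*Step 2: recovering the residual.* Color the multisets of $s$ items of $A_1$ by their label and their $\Lambda$-sum. There are at most $V(2s+1)^D$ colors. Lemma 3, applied to $\nu$ conditioned on $A_1$, gives $A_2\subseteq A_1$ with $\nu(A_2)\ge9/16$.

From a sequence of $20s$ items, let $v$ be the first $10s-1$ entries in $A_1$, if there are that many. Let $v^0$ be the first $s$ entries of $v$. A given $b\in A_2$ is explained by $v$ with $\nu$-probability at least $1/4$, and hence with $\mu$-probability at least $1/5$. In that event, fix the subsequence $v'$. Since the colors agree,

$$\sigma(b,v')-\sigma(v^0)=\rho(b,v')-\rho(v^0).$$

Slacks are nonnegative. By (4.3), for each $b\in A_2$ and each $j$, we therefore have with $\mu$-probability at least $1/10$ that

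$$\sigma_j(b,v')\ge\rho_{bj}-6s\theta_j,\qquad\sigma_j(v^0)\ge-\rho_{bj}-6s\theta_j.\tag{4.4}$$

To define $\operatorname{red}(b,u)$, mark four disjoint segments of $u$. Read each of the first two as a context $c$ followed by an item $b'$. The other two have length $20s$. In the sum $g_b+g(u)$, replace the following by their labels, whenever they are defined:

1. $(b',c'')$ from the first segment;
2. $c'$ from the second segment;
3. $v^0$ from the third segment;
4. $b$ together with $v'$ from the fourth segment.

The result lies in $M$ and is smaller by the sum of the four slacks.

Let $h_j=\max(0,\max_{b\in A_2}(-\rho_{bj}))$ and $\kappa_b=\rho_b+h\ge0$. The constant coordinate of $\Lambda_b$ lets us write $\kappa_b=g_b-B\Lambda_b$. If $\kappa_{bj}>0$, then one of the three terms in

$$\kappa_{bj}=(\rho_{bj}-6s\theta_j)+(h_j-6s\theta_j)+12s\theta_j$$

is at least $\kappa_{bj}/3$.

By (4.4), the fourth segment gives slack at least the first term with probability at least $1/10$. If the second term is positive, apply (4.4) to an item attaining $h_j$. The third segment then gives slack at least that term with probability at least $1/10$. If $\theta_j>0$, its definition shows that one of the first two segments gives slack at least $\theta_j$ with probability at least $\delta/2$. This proves (c) on $A_2$.

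*Step 3: exchange vectors.* Let $\nu_2$ be $\nu$ conditioned on $A_2$. Some $\Lambda$-sum is shared by a subset of $A_2^s$ of measure greater than $2^{-s}$. By Lemma 2(a), this subset contains a $1$-spread set with a kernel of size less than $s$. Deleting the kernel positions leaves a set $\mathcal B$ of nonempty sequences with a common $\Lambda$-sum $\lambda$. Let its measure be $m_0$.

Repeatedly delete all members with item $b$ in position $k$ whenever the current set has conditional measure less than $m_0/(2s)$ given $u_k=b$. At most half the measure is deleted. Let $\mathcal B'$ be what remains, and let $A$ be the set of items occurring in it. A random member of $\mathcal B$ starts in $A$ with probability at least $1/2$ and at most $2\nu_2(A)$. Hence $\nu(A)\ge1/8$, which gives (a).

For $b\in A$, take the members of $\mathcal B'$ with $b$ in some position where it occurs, and delete that position. The resulting sequences have entries in $A$ and $\Lambda$-sum $\lambda-\Lambda_b$. They satisfy the hypothesis of Lemma 2(b) with $\gamma=1$ and $\beta=4s$, as does $\mathcal B'$ itself.

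Take $m=s$ in that lemma. Since $\Pr[Z>0]\ge1/\mathbb EZ^2$, a list of $s^2$ samples from $\nu_2$ contains such a sequence with probability at least $1/(11s)$. A list of $P$ samples from $\nu$ has $s^2$ entries in $A_2$ with probability at least $1/2$. This gives (b).

Finally, let $X\subseteq A$ be maximal subject to having distinct $\Lambda$-sums on all its subsets. Then $|X|<s$, because $2^s>(2s+1)^D$. Maximality gives the vectors $\alpha_b$. ∎

## 5 The Tree

The tree divides the items into layers and makes the lattice part of each layer integral. It also finds small *stocks* of items that are present in $y$ with integer multiplicity. In Section 6 we round $y$ by reusing each stock many times and paying for the reuse with the fractional part of $y$. Reuse overcharges the residuals slightly, and (4.1) recovers the excess.

Fix

$$Q=P+1,\quad\gamma=P^{-6},\quad d=P^9,\quad C=P^{27},\quad\varepsilon=P^{-35},\quad t_*=P^{200}.$$

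Empty nodes are made leaves. So is the child $\sum_by_b\ge V+1$ of an initial branching.

**Phase 1: layers.** Put $E_1=[n]$. For $i=1,2,\dots$, branch to fix the value $t_i=y(E_i)$, and stop if $t_i<t_*$. Otherwise apply Lemma 1 on $E_i$ with the tests of Lemma 4, accuracy $1/P$, and $\mathcal G(\nu)=E_i$. This yields a *layer* $A_i$ with its data $X_i,\Lambda,\alpha$ and $\operatorname{red}$. Put $E_{i+1}=E_i\setminus A_i$.

Since $t_{i+1}\le0.9t_i$, there are $L=O(\ell)$ layers. We call $E_{L+1}$ the *bottom*.

From now on, each layer has its own block of coordinates in $\Lambda$ and $\alpha$. We write $\alpha^l$ for the block of layer $l$, and $\Lambda[\eta]=\sum_{x\in X_l}\eta_x\Lambda_x$. Thus $\Lambda(y|_{A_l})=\Lambda[\alpha^l(y)]$. Each coordinate of $\alpha(y)$ is a difference of two sums $y(H)$. Branch to fix all these sums, so that $\alpha(y)$ is integral.

Call layer $i$ *high* if $t_i\ge P^3t_*$, and *low* otherwise. For a high layer, let $E_i'$ be the union of the layers $A_l$ with $l\ge i$ and $t_l\ge t_i/P^3$. Then

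$$y(E_i\setminus E_i')<t_i/P^3.\tag{5.1}$$

**Phase 2: stocks.** For each high layer $i$ in turn, we use Lemma 1 on $E_i'$ to extract a stock $T_i$ from what remains of $y$ after the earlier stocks. We must specify the set $\mathcal G(\nu)$ and the tests.

Let $\Omega=(E_i')^Q$, with distribution $\nu^Q$, and call its elements *blocks*. A stock is an element of $\Omega^C$. Its first $C/P$ blocks are *merged*, its last $\gamma C$ are *reserve*, and the others are *ordinary*.

A *move avoiding* $I\subseteq[C]$ takes all merged blocks outside $I$. It also takes any collection of entries in $A_i$ from the other blocks outside $I$. Its *value* is the sum of the vectors $g$ of the items taken, except that a merged block $(b,u)$ with $b\in A_i$ contributes $\operatorname{red}(b,u)$. The value lies in $M$. The *default move* takes all merged blocks and all entries in $A_i$ of the ordinary blocks.

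We define sets $\mathcal E_k(p,\xi)\subseteq\Omega^C$ for $0\le k\le V$, apices $p$ and integer vectors $\xi$. Fix an apex $p_0\le0$. Put $\mathcal E_0(p_0,0)=\Omega^C$, and let the other sets with $k=0$ be empty.

Given the sets of index $k$, decompose each by Lemma 2(a), with parameters $\gamma$ and $d$. Put $T$ in $\mathcal E_{k+1}(p',\xi')$ if, for some $p$ and $\xi$, both of the following hold:

- $T$ lies in a spread part of $\mathcal E_k(p,\xi)$, with kernel $I$;
- some move of $T$ avoiding $I$ has $\Lambda$-sum $\xi'-\xi$ and a value $v$ with $p'\le p+v$.

There are at most $(V+1)V(2V^2+1)^{LP}=2^{O(P^2)}$ nonempty sets. Each has a leftover of measure at most $2^{-P^3}$.

Let $\mathcal G(\nu)$ consist of the stocks with the following properties.

**(G1)** The stock lies in no leftover.

**(G2)** Each coordinate of $\alpha$, summed over the default move, is within $P^{-13}QC$ of its mean under $\nu$.

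**(G3)** For each exchange vector of layer $i$, the fraction of ordinary blocks that supply it is at least its $\nu^Q$-probability minus $1/(8P)$. The same holds for the reserve blocks.

A union bound and Hoeffding's inequality show that $\mathcal G(\nu)$ has measure at least $3/4$.

The tests are those of Lemma 2(c) for all spread parts, the events that a block supplies an exchange vector, and the sets $\{b\mid\alpha_{bx}=1\}$ and $\{b\mid\alpha_{bx}=-1\}$. In Lemma 2(c) we have $m=P^{39}$. As tests on items, these have arity $O(P^{67})$, and there are quasi-polynomially many. We use accuracy $P^{-45}/2$. Lemma 1 then requires a total of only $O(P^{168})$, which is available.

**Phase 3: the remainder.** Let $E_{\rm low}$ be the union of the low layers and the bottom. The sum $y(E_{\rm low})$ is a known integer below $P^3t_*$. Fix $y$ on $E_{\rm low}$ to an integer vector, one unit at a time. If $u$ counts the units found so far, ask for each $b$ in turn whether $y_b\ge u_b+1$. This has at most $(n+1)^{P^3t_*}$ outcomes.

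Every root-to-leaf path meets $O(\ell)$ applications of Lemma 1, fixes $O(\ell P)$ sums, and passes through Phase 3. The tree therefore has quasi-polynomially many leaves, and all its disjunctions are cardinality disjunctions.

## 6 Exactness of the Tree

Fix a real vector $y$ in a leaf reached after Phase 3. We must show that $g(y)\in M$. The choices in this section may depend on $y$.

Apply Lemma 4(c) on each layer with $\mu=y|_{E_l}/t_l$. This gives one matrix $B$ with $g_b=B\Lambda_b+\kappa_b$ and $\kappa_b\ge0$ on all layers.

Let $z\ge0$ be $y$ minus all the stocks, which together contain at most $P^{30}$ items. For a high layer $i$, let $\mu_i$ be $z|_{E_i'}$, normalized. For a low layer $l$, let $\mu_l$ be $z|_{E_l}$, normalized. By (5.1), each is within total variation distance $2/P^3$ of the distribution used in Lemma 4. So the probabilities in Lemma 4(b) and (c) are still at least $1/(2P)$. Removing the stocks also changes the tests of Phase 2 so little that $\mu_i$ matches the corresponding $\nu$ within $P^{-45}$.

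We truncate the residuals. Let $\tau_{lj}$ be the least $\tau\ge0$ with

$$z(\{b\in A_l\mid\kappa_{bj}>\tau\})\le\varepsilon t_l.$$

Put $\bar\kappa_{bj}=\min(\kappa_{bj},\tau_{lj})$ for $b\in A_l$. Then

$$\bar\kappa_j(z|_{A_l})\ge\varepsilon t_l\tau_{lj}.\tag{6.1}$$

### 6.1 High layers

The expected count vector of the default move under $\mu_i$ is

$$\zeta^i=QC\big[P^{-1}\mu_i+(1-P^{-1}-\gamma)\,\mu_i|_{A_i}\big].$$

The next lemma shows that each reuse of the stock costs at most

$$c^i=(1+13\gamma)\,\bar\kappa(\zeta^i)-\frac1{4P^4}\,\bar\kappa(\zeta^i|_{A_i}).$$

**Lemma 5.** *If $T_i\in\mathcal E_k(p,\xi)$, then $B\xi+kc^i+\kappa(T_i)\in M$.*

**Proof.** Assign each block a nonnegative *load*. For an ordinary or reserve block, it is the sum of $\kappa$ over its entries in $A_i$. For a merged block $(b,u)$, it is $\kappa(b,u)$, reduced by $\kappa_{bj}/P$ in each row $j$ for which $b\in A_i$ and (4.1) holds. The value of a move avoiding $I$ is at most $B$ times its $\Lambda$-sum, plus the loads outside $I$.

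We prove by induction that *every* $T\in\mathcal E_k(p,\xi)$ satisfies

$$p\le B\xi+kc^i+\operatorname{load}(T).\tag{6.2}$$

This suffices, since $\operatorname{load}(T_i)\le\kappa(T_i)$. The case $k=0$ is clear.

Let $\mathcal B$ be a spread part of $\mathcal E_k(p,\xi)$ with kernel $I$, and fix a row $j$. By Lemma 2(c), there is a distribution on $\mathcal B$ whose marginals outside $I$ are at most $(1+8\gamma)\mu_i^Q$. The items with $\kappa_{bj}\ne\bar\kappa_{bj}$ have $\mu_i$-measure at most $20\varepsilon$. One of them occurs outside $I$ with probability at most $40\varepsilon QC\le\gamma$. Condition on none occurring.

Now form the loads with $\bar\kappa$ in place of $\kappa$, keeping the same events (4.1). For a stock drawn from $\mu_i$, their expected total in row $j$ is at most

$$\bar\kappa_j(\zeta^i)+\gamma QC\,\bar\kappa_j(\mu_i|_{A_i})-\frac{C}{2P^3}\,\bar\kappa_j(\mu_i|_{A_i}).$$

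The second term accounts for the reserve blocks, and the third for (4.1). The change of distribution and the conditioning multiply this bound by at most $(1+8\gamma)/(1-\gamma)\le1+10\gamma$. Since $\zeta^i|_{A_i}=(1-\gamma)QC\mu_i|_{A_i}$, the result is at most $c^i_j$.

So some member of $\mathcal B$ has load at most $c_j^i$ outside $I$ in row $j$. Apply (6.2) to that member, in that row. All members agree on $I$, so every $T\in\mathcal B$ satisfies

$$p\le B\xi+(k+1)c^i+\operatorname{load}(T|_I).$$

Adding the value of a move avoiding $I$ proves (6.2) for $k+1$. ∎

The moves can also be steered to a prescribed lattice value.

**Lemma 6.** *Let $|I|\le d$, and let $\eta\in\mathbb Z^{X_i}$ satisfy $\|\eta-\alpha^i(\zeta^i)\|_\infty=O(P^{-10})QC$. Then $T_i$ has a move avoiding $I$ whose $\Lambda$-sum on layer $i$ is $\Lambda[\eta]$. On each layer $l>i$, its $\alpha^l$-sum is within $O(P^{-13})QC$ of $\alpha^l(\zeta^i)$ in every coordinate.*

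**Proof.** Start with the default move and drop the blocks in $I$. By (G2) and the tests, its $\alpha$-sum is within $O(P^{-13})QC$ of $\alpha(\zeta^i)$ in every coordinate. On layer $i$, it therefore differs from $\eta$ by an integer vector of $1$-norm $O(P^{-8})C$.

To add $\Lambda_x$ to the sum, drop a subsequence with sum $\lambda-\Lambda_x$ from an ordinary block, and take one with sum $\lambda$ from a reserve block. To subtract $\Lambda_x$, interchange the two vectors.

By (G3), at least $\gamma C/(4P)=P^{-7}C/4$ blocks of each kind supply each exchange vector. Every correction can thus use new blocks outside $I$. The corrections do not affect other layers. ∎

For the high layers in order, let $k_i$ be the largest integer such that

$$\sum_{i'\le i}k_{i'}\zeta^{i'}\le z\quad\text{on }A_i.$$

On each layer, every $\zeta^i$ is a multiple of $z$. If $k_i\zeta^i$ is a fraction $f$ of $z$ on $A_i$, then it is a fraction $f/((1-\gamma)P)$ of $z$ on the other layers of $E_i'$. Each layer lies in only $O(\log P)$ sets $E_i'$. Three facts follow.

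- On a high layer $A_i$, we have $k_i\zeta^i\ge z/2$.
- We have $k_iQC=\Theta(t_i)$ and $k_i\le V$.
- On a low layer $A_l$, we have $\sum_ik_i\zeta^i=f_lz$, where either $f_l=0$ or $1/(2P)\le f_l=O(P^{-1}\log P)$.

We now make $k_i$ moves with each stock, treating the high layers in order. For layer $i$, let $\eta^i$ be $\alpha^i(y)$ minus the $\alpha^i$-sum of all moves made for earlier layers. It is integral by Phase 1.

The moves of an earlier layer $i'$ deviate from $k_{i'}\alpha^i(\zeta^{i'})$ by $O(P^{-13})t_{i'}$. Only layers with $t_{i'}\le P^3t_i$ contribute, and the $t_{i'}$ decrease geometrically. The stocks and the rounding of $k_i$ contribute $O(P^{30})$. Hence

$$\|\eta^i-k_i\alpha^i(\zeta^i)\|_\infty=O(P^{-10})t_i.$$

Split $\eta^i$ into $k_i$ integer vectors, each within $1$ of $\eta^i/k_i$ in every coordinate. Begin with $T_i\in\mathcal E_0(p_0,0)$. At each step, (G1) puts $T_i$ in a spread part, Lemma 6 gives a move for the next of these vectors, and (M1) gives the next apex. If $\xi^i$ is the total $\Lambda$-sum of the moves, Lemma 5 yields

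$$x^i:=B\xi^i+k_ic^i+\kappa(T_i)\in M.$$

Separate $\sum_ix^i$ into contributions from the layers. On a high layer $l$, the $\Lambda$-sums total $\Lambda(y|_{A_l})$ by construction. Its contribution is therefore at most

$$B\Lambda(y|_{A_l})+\kappa\big((y-z)|_{A_l}\big)+\Big(1+13\gamma-\frac1{8P^4}\Big)\bar\kappa(z|_{A_l})\ \le\ g(y|_{A_l}).\tag{6.3}$$

For a low layer with $f_l>0$, let $\eta^l$ be the $\alpha^l$-sum of all moves, minus $\alpha^l(y-z)$. This vector is integral. As above,

$$\|\eta^l-f_l\alpha^l(z)\|_\infty=O(P^{-10})t_l.\tag{6.4}$$

The contribution of this layer is at most

$$g\big((y-z)|_{A_l}\big)+B\Lambda[\eta^l]+(f_l+13\gamma)\,\bar\kappa(z|_{A_l}).\tag{6.5}$$

The bottom and the low layers with $f_l=0$ contribute nothing, and $y=z$ on them.

### 6.2 Low layers

It remains to pay for the last two terms of (6.5). Here we use the integrality of $z$ on $E_{\rm low}$.

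**Lemma 7.** *With the sum taken over the low layers with $f_l>0$,*

$$g(z|_{E_{\rm low}})-\sum_l\Big(B\Lambda[\eta^l]+(f_l+13\gamma)\,\bar\kappa(z|_{A_l})\Big)\in M.\tag{6.6}$$

**Proof.** Regard $z|_{E_{\rm low}}$ as a multiset of fewer than $P^3t_*$ *units*. Give each unit an independent uniform key in $[0,1]$.

An *$l$-cell* is an interval of length $2Q/z(E_l)$. With probability at least $1/2$, it contains the keys of at least $Q$ units of $E_l$. The first $Q$ of these then form its *block*, which is a uniformly random sequence of distinct units. Given its first entry, the remaining entries are within total variation distance $O(P^2/t_*)$ of independent samples from $\mu_l$. Thus the probabilities in Lemma 4(b) and (c) are at least $1/(3P)$ for such a block.

For each $l$, pack disjoint $l$-cells into $[f_l-\gamma,f_l]$, into $[f_l,f_l+\gamma]$, and into an interval $J_l\subseteq[1/2,1]$ of length $1/P$. There are $O(\log P)$ low layers, so the intervals $J_l$ can be chosen disjoint.

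We use the bounded differences inequality (McDiarmid, 1989). If a function of $n_0$ independent variables changes by at most $\Delta$ when one variable changes, then it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(n_0\Delta^2))$. Consider a sum of terms in $[-1,1]$, one for each unit or one for each of a family of disjoint cells. We may take $\Delta=4$. The sum is then within $P^{-50}t_*$ of its mean, except with probability at most $e^{-P^{96}}$.

Let $Z_l$ be the set of units of $A_l$ with keys at most $f_l$. Except with probability less than $1/(2V)$, the following hold for all $l$.

1. By (6.4), $\|\alpha^l(Z_l)-\eta^l\|_\infty=O(P^{-10})t_l$.
2. In each of the two intervals next to $f_l$, each exchange vector of layer $l$ is supplied by the blocks of $\Omega(P^{-8})t_l$ cells.

In this event, make $O(P^{-9})t_l$ exchanges across $f_l$, as in Lemma 6. They turn $Z_l$ into a set $Z_l'$ of units of $A_l$ with $\Lambda(Z_l')=\Lambda[\eta^l]$. This set contains every unit of $A_l$ with key below $f_l-\gamma$, and it contains no unit with key above $1/2$.

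Let $x$ be the sum of $g$ over the units outside all the sets $Z_l'$, with one change. Each block $(b,u)$ of a cell in $J_l$ with $b\in A_l$ contributes $\operatorname{red}(b,u)$. If the event above fails, put $x=0$. In both cases $x\in M$.

Fix a row $j$. We claim that, except with a further probability less than $1/(2V)$, two bounds hold for every $l$:

$$\kappa_j(Z_l')\ge(f_l-2\gamma)\,\bar\kappa_j(z|_{A_l}),$$

and the blocks in $J_l$ lower $x_j$ by at least $15\gamma\,\bar\kappa_j(z|_{A_l})$.

Both are trivial if $\tau_{lj}=0$, so assume otherwise. For the first, sum $\bar\kappa_{bj}/\tau_{lj}$ over the units of $A_l$ with keys below $f_l-\gamma$. By (6.1), a deviation of $P^{-50}t_*$ is less than $\gamma\bar\kappa_j(z|_{A_l})/\tau_{lj}$.

For the second, sum $\bar\kappa_{bj}/\tau_{lj}$ over the blocks $(b,u)$ in $J_l$ for which $b\in A_l$ and (4.1) holds. There are at least $z(E_l)/(5P^2)$ cells, so the mean is at least $\bar\kappa_j(z|_{A_l})/(30P^3\tau_{lj})$. By (6.1) and concentration, the sum is at least half of this bound. By (4.1), the decrease in $x_j$ is then at least

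$$\frac{\bar\kappa_j(z|_{A_l})}{60P^4}\ge15\gamma\,\bar\kappa_j(z|_{A_l}).$$

Since $g(Z_l')=B\Lambda[\eta^l]+\kappa(Z_l')$, the coordinate $x_j$ exceeds row $j$ of the vector in (6.6) with probability less than $1/V$. Property (M2) completes the proof. ∎

**Proof of Theorem 2.** Add the vector in (6.6) to $\sum_ix^i$. The sum lies in $M$, and by (6.3) and (6.5) it is at most $g(y)$. Hence $g(y)\in M$. Section 5 gives the bound on the number of leaves. ∎

## 7 Conclusions

Below a cost cap, the number of convex pieces of a value function determines the size of the smallest tree that encodes it, up to a quasi-polynomial. For a general window, only the number of its inequalities enters as well. No parameter of the formulation appears in the bound.

The result does not show that warm starting finds a small tree. Example 1 shows that it cannot always do so when it branches only on single variables. Our exponent is very large and we have not tried to reduce it. For cardinality trees, the best exponent is at least $2$. For general split disjunctions, we do not know whether a polynomial bound holds.
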